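# The Minimum Entropy of a Joint Quantum State given the Marginals: Exact Asymptotics for Generic Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be the least von Neumann entropy of a joint quantum state whose marginals have spectra $\mathbf p,\mathbf q_1,\dots,\mathbf q_m$. The Araki–Lieb inequality and subadditivity give $Q\ge\Delta=H(\mathbf p)-\sum_sH(\mathbf q_s)$. We determine what this bound misses when each marginal consists of $n$ independent copies. Suppose that $\Delta>0$, that no spectrum is uniform, and that the logarithms of the eigenvalue ratios do not all lie in one lattice. Then the minimum is $n\Delta+\Gamma+\kappa+o(1)$. Here $\Gamma$ depends only on the varentropies, and $\kappa$ is an explicit function of the lattice span of $\mathbf p$. For two marginals, $\Gamma$ is the positive part of half the logarithm of the ratio of the varentropies.

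The proof rests on a majorization lower bound that is nearly exact when one marginal is much more spread out than each of the others. For two arbitrary marginals, we show that $Q$ equals Vidyasagar's metric up to a logarithmic term that cannot be removed, and that computing $Q$ is strongly NP-hard.

## I. Introduction and Motivations

How strongly can two systems be correlated when the state of each is prescribed? For random variables with distributions $\mathbf p$ and $\mathbf q$, this is the problem of finding a coupling of minimum entropy, which is NP-hard [2], [3]. Cicalese, Gargano and Vaccaro [1] showed that majorization determines the minimum to within one bit: it lies between $H(\mathbf p\wedge\mathbf q)$ and $H(\mathbf p\wedge\mathbf q)+\ln2$, where $\wedge$ is the meet of the majorization lattice. A smaller error [4] and approximation schemes [5], [6] followed.

This paper studies the same question for quantum systems, where it was raised by Carlen, Lebowitz and Lieb [7]. Let $Q(\mathbf p,\mathbf q)$ be the least entropy of a bipartite state whose marginals have spectra $\mathbf p$ and $\mathbf q$. Equivalently, it is the least entropy exchange [9] of a channel that turns one marginal into the other, that is, the least entropy that the conversion must leave in an initially pure environment. The standard lower bound is the Araki–Lieb inequality $Q\ge|H(\mathbf p)-H(\mathbf q)|$ [8].

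Our main result evaluates the minimum for $n$ independent copies, with an error that tends to zero. Let $V(\mathbf p)$ be the *varentropy*, the variance of $-\ln p_X$ for $X\sim\mathbf p$. For almost every pair with $H(\mathbf p)>H(\mathbf q)$,
$$Q(\mathbf p^{\otimes n},\mathbf q^{\otimes n})=n\bigl(H(\mathbf p)-H(\mathbf q)\bigr)+\frac12\Bigl(\ln\frac{V(\mathbf q)}{V(\mathbf p)}\Bigr)_++\kappa(d)+o(1).$$
The term $\kappa(d)$ is explicit, and it is positive exactly when the numbers $\ln(p_i/p_j)$ lie in a lattice. So reducing the entropy while increasing the varentropy has a definite cost, and two generic qubit sources never approach the Araki–Lieb bound. Classically there is no such term, since the minimum is $nH(\mathbf p)+o(1)$ [10].

Theorem 2 states the precise assumptions and covers any number of marginals. It determines the minimum up to $o(1)$ for almost every tuple of spectra. It does not identify the constant term when a spectrum is uniform, when all logarithmic eigenvalue ratios share a lattice, or when the largest entropy equals the sum of the others.

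As in [1], the starting point is a lower bound from majorization. Theorem 1 shows that this bound is nearly attained whenever one marginal is much more spread out than each of the others.

For arbitrary pairs we prove two further results. Theorem 3 shows that $Q$ equals $2H(\mathbf p\wedge\mathbf q)-H(\mathbf p)-H(\mathbf q)$ up to a sharp logarithmic term. The metric of [2], whose computation was one of the motivations of [1], is therefore essentially the quantum minimum entropy. Theorem 4 shows that $Q$ has no fully polynomial approximation scheme unless P = NP.

Earlier work on spectra of joint states is mostly of a different kind. Klyachko [11] described all compatible spectra by linear inequalities, whose number grows very quickly with the dimension. Simple necessary majorization conditions appear in [12], [13]. Numerical methods test compatibility approximately [14] and minimize convex functions of the spectra [15], whereas entropy is concave.

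Varentropy is known to govern order-$\sqrt n$ terms in approximate state conversion [16]. It also appears, with lattice corrections, in the constant term for one-to-one codes [17]. The closest precedent for Theorem 3 is due to Coudron and Harrow [18], who related the worst-case communication cost of state conversion to an $\ell_\infty$ transport distance between logarithmic spectra. The use of sparse supports to make marginals diagonal goes back at least to Franz [19].

## II. Mathematical Preliminaries

Logarithms are natural, and $x_+=\max\{x,0\}$. Distributions are finite and have positive entries, except that we pad them with zeros when convenient. We write $\mathbf u\preceq\mathbf v$ when $\mathbf u$ is majorized by $\mathbf v$.

Fix $\mathbf p,\mathbf q_1,\dots,\mathbf q_m$ with $m\ge1$, and let $N$ be the product of the sizes of their supports. A *joint state* is a density matrix on $m+1$ systems whose marginals are the diagonal matrices with these entries. We let $Q$ be the minimum of $S(\rho)=-\operatorname{tr}\rho\ln\rho$ over joint states. We use the standard inequality $S(\sum_jw_j\rho_j)\le H(\mathbf w)+\sum_jw_jS(\rho_j)$.

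**Definition 1.** Let $M$ be the infimum of $H(Z)$ over finitely valued random variables $Y=(Y_1,\dots,Y_m)$ and $Z$ such that $Y_s\sim\mathbf q_s$ for each $s$ and the distribution of $(Y,Z)$ is majorized by $\mathbf p$.

Majorization is characterized by doubly stochastic matrices [20]. Hence the last condition holds if and only if there is $X\sim\mathbf p$ such that the distribution $P$ of $(X,Y,Z)$ satisfies
$$\sum_i\frac{P(i,y,z)}{p_i}\le1\qquad\text{for all }y,z.\tag{1}$$
We call such a $P$ *admissible*. With $\mathbf r$ the distribution of $Z$, put
$$A=-\ln p_X,\qquad B_s=-\ln q_s(Y_s),\qquad B=\sum_sB_s,\qquad C=-\ln r_Z .$$
Let $\mathbb E_\otimes$ denote expectation when $Y_1,\dots,Y_m,Z$ are independent, with the same marginals.

**Lemma 1.** *For every joint state $\rho$ there is an admissible $P$ with $H(Z)=S(\rho)$ that also satisfies (1) with any other marginal in the role of $\mathbf p$. In particular, $Q\ge M$. Moreover, every admissible $P$ satisfies*
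$$\mathbb E\bigl[f(Y,Z)\,e^{A-B-C}\bigr]\le\mathbb E_\otimes f(Y,Z)\qquad\text{for all }f\ge0.\tag{2}$$

*Proof.* Take a spectral decomposition $\rho=\sum_zr_z|v_z\rangle\langle v_z|$ and set $P(i,y,z)=r_z|\langle i,y|v_z\rangle|^2$. Consider the matrix with rows $i$, columns $(y,z)$ and entries $\sqrt{r_z/p_i}\,\langle i,y|v_z\rangle$. Its rows are orthonormal, because the first marginal of $\rho$ is $\operatorname{diag}(\mathbf p)$. Its columns therefore have norm at most 1, which is (1). The argument applies to each marginal.

The left side of (2) equals $\sum_{y,z}f(y,z)\,r_z\prod_sq_s(y_s)\sum_iP(i,y,z)/p_i$, so (2) follows from (1). ∎

With $f=1$, Jensen's inequality gives $M\ge H(\mathbf p)-\sum_sH(\mathbf q_s)$. Thus Lemma 1 strengthens the Araki–Lieb bound.

The next lemma turns approximate marginals into exact ones.

**Lemma 2.** *Let $\mathbf r$ be a distribution and let $v_z$ be random vectors with $\mathbb E\|v_z\|^2\le r_z$. Suppose that $\rho'=\sum_z|v_z\rangle\langle v_z|$ always has diagonal marginals $\mathbf p',\mathbf q_1',\dots,\mathbf q'_m$, and that*
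$$\mathbb E\Bigl[1-\operatorname{tr}\rho'+\|(\mathbf p'-\mathbf p)_+\|_1+\sum_s\|(\mathbf q'_s-\mathbf q_s)_+\|_1\Bigr]\le\delta\le1 .$$
*Then $Q\le H(\mathbf r)+\delta\ln(eN/\delta)$.*

*Proof.* On the first system take the diagonal matrix whose $i$th entry is $\sqrt{p_i/p_i'}$ if $p'_i>p_i$, and 1 otherwise. Do likewise on the other systems, and let $\Theta$ be the tensor product of these contractions.

Each marginal of $\rho''=\Theta\rho'\Theta$ is at most the prescribed one in the operator order. So $\varepsilon=1-\operatorname{tr}\rho''$ lies in $[0,1]$. The inequality $1-\prod_jx_j\le\sum_j(1-x_j)$ for $x_j\in[0,1]$ gives $\mathbb E\varepsilon\le\delta$.

Each of the $m+1$ missing parts of the marginals has trace $\varepsilon$. If $\varepsilon>0$, add to $\rho''$ their tensor product, multiplied by $\varepsilon^{-m}$. The result is a joint state.

Now $\rho''$ is a sum of pure states with weights $\|\Theta v_z\|^2\le\|v_z\|^2$. The mixing inequality, Gibbs' inequality and the bound $H(\varepsilon,1-\varepsilon)\le\varepsilon\ln(e/\varepsilon)$ give
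$$Q\le\sum_z\|v_z\|^2\ln\frac1{r_z}+\varepsilon\ln\frac{eN}\varepsilon .$$
The last term is concave and increasing on $[0,1]$, so we may take expectations. ∎

## III. Approximating $Q$ by the Majorization Bound

**Theorem 1.** *For $\tau>0$ put*
$$\delta=\sum_{i:\,p_i>\tau}p_i+\sqrt\tau+\sum_s\sum_j\min\Bigl\{q_s(j),\sqrt{\tau q_s(j)}\Bigr\}.$$
*If $\delta\le1$, then $M\le Q\le M+\delta\ln(eN/\delta)$.*

The number $\delta$ is small when most of the mass of $\mathbf p$ lies in entries below $\tau$ and most of the mass of each $\mathbf q_s$ lies in entries far above $\tau$.

*Proof.* The lower bound is Lemma 1. Let $P$ be admissible. Give the cells $(y,z)$ independent random masses $\xi(y,z)$ as follows. For each $i$ with $p_i\le\tau$, the cell receives mass $p_i$ with probability $P(i,y,z)/p_i$. With the remaining probability it receives mass 0. This is possible by (1).

List the indices $i$ with $p_i\le\tau$ in non-increasing order of $p_i$, padding with zeros. Assign them to the cells in non-increasing order of $\xi$, and let $i(y,z)$ be the index assigned to $(y,z)$. Put
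$$v_z=\sum_y\sqrt{\xi(y,z)}\,|i(y,z),y\rangle .$$
Two terms of $v_z$ differ both in $i$ and in $y$, so all marginals are diagonal. Also $\mathbb E\|v_z\|^2\le r_z$, and $\mathbb E[1-\operatorname{tr}\rho']=\sum_{p_i>\tau}p_i$.

The entry $q'_s(j)$ is a sum of independent variables in $[0,\tau]$, with mean at most $q_s(j)$. Its variance is at most $\tau q_s(j)$. Hence
$$\mathbb E\bigl(q_s'(j)-q_s(j)\bigr)_+\le\min\Bigl\{q_s(j),\sqrt{\tau q_s(j)}\Bigr\}.$$

Let $k'(t)$ be the number of cells of mass greater than $t$. It is a sum of independent Bernoulli variables, with mean $k(t)=|\{i:t<p_i\le\tau\}|$. Since the assignment is monotone,
$$\mathbb E\|(\mathbf p'-\mathbf p)_+\|_1=\int_0^\tau\mathbb E\bigl(k'(t)-k(t)\bigr)_+dt\le\int_0^\tau\sqrt{k(t)}\,dt\le\sqrt\tau .$$
The last step uses Cauchy–Schwarz and $\int k\le1$. Lemma 2 now gives $Q\le H(Z)+\delta\ln(eN/\delta)$. ∎

## IV. The Exact Asymptotics for Memoryless Marginals

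Let $Q_n$ and $M_n$ be the values of $Q$ and $M$ for $\mathbf p^{\otimes n},\mathbf q_1^{\otimes n},\dots,\mathbf q_m^{\otimes n}$. Write $H_0$ and $V_0=\sigma_0^2$ for the entropy and varentropy of $\mathbf p$, and $H_s$ and $V_s=\sigma_s^2$ for those of $\mathbf q_s$. Order the marginals so that $H_0$ is the largest entropy, and put $\Delta=H_0-\sum_{s\ge1}H_s$.

**Definition 2.** Suppose that all varentropies are positive, that is, no spectrum is uniform.

- Let $K^*$ maximize $\det K$ among the positive definite $m\times m$ matrices with $K_{ss}\le V_s$ for all $s$ and $\mathbf 1^{\mathsf T}K\mathbf 1\le V_0$. Put
$$\Gamma=\frac12\ln\frac{V_1\cdots V_m}{\det K^*}.$$
- The numbers $\ln(p_i/p_j)$ generate a subgroup of $\mathbb R$. Either it is $d\mathbb Z$ for some $d>0$, or it is dense, in which case we set $d=0$. Put $\kappa(0)=0$ and, for $d>0$,
$$\kappa(d)=\frac d{e^d-1}-1+\ln\frac d{1-e^{-d}} .$$
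- The spectra are *incommensurable* if the numbers $\ln(p_i/p_j)$ and $\ln(q_s(i)/q_s(j))$ together generate a dense subgroup of $\mathbb R$.

For $m=1$ we get $\Gamma=\frac12(\ln(V_1/V_0))_+$. In general, Hadamard's inequality shows that $\Gamma\ge0$, with equality exactly when $V_0\ge\sum_{s\ge1}V_s$.

For $d>0$, the number $\kappa(d)$ is the relative entropy of the density $e^x/(e^d-1)$ on $[0,d)$ with respect to the uniform density. It is positive, and it tends to 0 as $d\to0$.

**Theorem 2.** *Suppose that no spectrum is uniform.*

*(a) If $\Delta>0$ and the spectra are incommensurable, then*
$$Q_n=n\Delta+\Gamma+\kappa(d)+o(1).$$
*If $\Delta>0$ and they are not, every limit point of $Q_n-n\Delta$ lies in $[\Gamma,\Gamma+\kappa(d)]$.*

*(b) If $\Delta<0$, then $Q_n\to0$ exponentially fast.*

*(c) If $\Delta=0$, then*
$$Q_n=\theta\sqrt{2n/\pi}\,\Bigl(2\max_{s\ge0}\sigma_s-\sum_{s\ge0}\sigma_s\Bigr)_++O(\ln n),$$
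*where $\theta=1$ for $m=1$ and $\theta=\frac12$ for $m\ge2$.*

Part (a) is the main result. It relies on the following two lemmas, which assume that no spectrum is uniform and that $\Delta>0$. Their proofs are in Section IV-A.

**Lemma 3.** *We have $\liminf(M_n-n\Delta)\ge\Gamma$. If the spectra are incommensurable, then $\liminf(M_n-n\Delta)\ge\Gamma+\kappa(d)$.*

**Lemma 4.** *We have $\limsup(M_n-n\Delta)\le\Gamma+\kappa(d)$.*

*Proof of Theorem 2.* Suppose first that $H_0\ge H_s+3\epsilon$ for some $\epsilon>0$ and all $s\ge1$. Apply Theorem 1 with $\tau=e^{-n(H_0-\epsilon)}$. The $s$th inner sum in $\delta$ is at most $\Pr[B_s>n(H_s+\epsilon)]+e^{-n\epsilon/2}$. By Hoeffding's inequality $\delta$ is exponentially small, while $\ln N=O(n)$. Thus
$$Q_n-M_n\to0\qquad\text{whenever }H_0>\max_{s\ge1}H_s.\tag{3}$$

*(a)* This follows from (3) and Lemmas 3 and 4.

*(b)* Choose $\epsilon>0$ with $(m+3)\epsilon<-\Delta$. Draw $L=\lceil e^{n(H_0+2\epsilon)}\rceil$ independent tuples from the product of the $m+1$ marginals. Call a tuple typical if each of $A,B_1,\dots,B_m$ is within $n\epsilon$ of its mean. Keep a tuple if it is typical and differs from every other drawn tuple in at least two coordinates.

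Any $m$ of the entropies sum to at least $H_0-\Delta$. So a typical tuple is discarded with probability at most $(m+1)Le^{-n(H_0-\Delta-m\epsilon)}$, which is exponentially small.

Let $v$ be $L^{-1/2}$ times the sum of the basis vectors of the kept tuples. Its marginals are diagonal. Each coordinate has at most $e^{n(H_0+\epsilon)}$ typical values, and a value of probability $x$ has expected excess at most $\sqrt{x/L}$. By Cauchy–Schwarz, each marginal has expected total excess at most $e^{-n\epsilon/2}$. Apply Lemma 2 with the single vector $v$.

*(c)* Let $W_n$ be the minimum of $\mathbb E|A-B|$ over couplings, and let $\sigma=(2\max_s\sigma_s-\sum_s\sigma_s)_+$. By Esseen's theorem [23], a sum of $n$ bounded i.i.d. variables can be coupled, at expected distance $O(1)$, with a normal variable of the same mean and variance. It follows that
$$W_n=\sigma\sqrt{2n/\pi}+O(1).$$
The lower bound is the triangle inequality for the centered variables. For the upper bound, choose plane vectors $w_s$ of lengths $\sigma_s$ with $\|w_0-\sum_{s\ge1}w_s\|=\sigma$. Their inner products with one standard normal vector, multiplied by $\sqrt n$, give the required coupling of the normal variables.

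For $m=1$, Theorem 3 and (7) below give $Q_n=W_n+O(\ln n)$.

Let $m\ge2$, so that (3) applies. Since $\mathbb E(A-B)=0$, we have $\mathbb E(A-B)_+=\frac12\mathbb E|A-B|$. From (2) and $C\ge0$ we get $\mathbb Ee^{(A-B)_+-C}\le2$. Jensen's inequality then gives $M_n\ge W_n/2-\ln2$.

Conversely, let $T=(A,B_1,\dots,B_m)$ attain $W_n$. It takes $n^{O(1)}$ values. Given $T$, draw $X,Y_1,\dots,Y_m$ independently and uniformly from their level sets. With $\mu_s$ the distribution of $B_s$, split each value of $T$ into $\lceil e^{A-B}/\prod_s\mu_s(B_s)\rceil$ equally likely values of $Z$. Then (1) holds, and
$$H(Z)\le H(T)+\ln2+\mathbb E(A-B)_++\sum_sH(\mu_s)=W_n/2+O(\ln n).\qquad∎$$

### A. The proofs of the technical lemmas

We use the normalized variables
$$a=\frac{A-nH_0}{\sqrt n},\qquad b_s=\frac{B_s-nH_s}{\sqrt n},$$
and write $b=(b_1,\dots,b_m)$ and $\Sigma b=\sum_sb_s$. Let $g_s$ be the centered normal density of variance $V_s$, for $s=0,\dots,m$.

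*Proof of Lemma 3.* We apply (2) to a test function with a Gaussian factor and a periodic factor.

**Step 1: the Gaussian factor.** The optimality conditions for the concave function $\ln\det K$ give multipliers $\lambda_0,\dots,\lambda_m\ge0$ with
$$(K^*)^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_m)+\lambda_0\mathbf 1\mathbf 1^{\mathsf T}.$$
A multiplier is positive only if its constraint is tight. Multiplying by $K^*$ and taking traces gives $\sum_{s\ge0}\lambda_sV_s=m$. Multiplying by $K^*$ on both sides gives $K^*_{ss}\ge\lambda_s(K^*_{ss})^2$, so $\lambda_s\le1/V_s$ for $s\ge1$.

For $R>0$ define the bounded Lipschitz functions
$$\alpha(x)=\max\Bigl\{-\frac{\lambda_0x^2}2,\,-(m+1)R\Bigr\},\qquad\beta_s(x)=\min\Bigl\{\Bigl(\frac1{V_s}-\lambda_s\Bigr)\frac{x^2}2,\,R\Bigr\},$$
and put $G_c(b)=\alpha(\Sigma b+c)+\sum_s\beta_s(b_s)$. As $R\to\infty$,
$$\epsilon_R:=\int\alpha g_0+\sum_{s\ge1}\int\beta_sg_s\longrightarrow\frac12\Bigl(m-\sum_{s\ge0}\lambda_sV_s\Bigr)=0 .$$

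The polynomial $\lambda_0(\Sigma b+c)^2+\sum_s\lambda_sb_s^2$ is non-negative and has quadratic part $b^{\mathsf T}(K^*)^{-1}b$. Where $\alpha$ is truncated, $G_c\le-R$. Hence, for every real $c$,
$$\int e^{G_c(b)}\prod_{s\ge1}g_s(b_s)\,db\le\sqrt{\frac{\det K^*}{V_1\cdots V_m}}+e^{-R}=e^{-\Gamma}+e^{-R}.\tag{4}$$

**Step 2: the periodic factor.** Suppose that $d>0$ and that the spectra are incommensurable. Put $\kappa^*=\kappa(d)$ and
$$\omega(x)=\max\{ve^{-v}:v\in x+d\mathbb Z\}.$$
The function $ve^{-v}$ is unimodal and takes equal values at $v_0=d/(e^d-1)$ and $v_0+d$. So $\omega$ is the periodic extension of its restriction to $[v_0,v_0+d]$. It is positive and Lipschitz, with mean $e^{-v_0}(1-e^{-d})/d=e^{-1-\kappa^*}$.

Under $\mathbb E_\otimes$, the pair $(b,\,B\bmod d)$ converges weakly to a vector of density $\prod_{s\ge1}g_s$ together with an independent uniform variable. To check this, consider the Fourier transform at $(t,2\pi j/d)$, where $t\in\mathbb R^m$ and $j\in\mathbb Z$. The case $j=0$ is the central limit theorem. For $j\ne0$, incommensurability gives an $s$ for which some $\ln(q_s(i)/q_s(i'))$ is outside $(d/j)\mathbb Z$. The characteristic function of one summand of $B_s$ then has modulus less than 1 near $2\pi j/d$, so the transform tends to 0.

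In all other cases put $\kappa^*=0$ and $\omega\equiv1/e$.

Weak convergence is uniform over uniformly bounded, uniformly Lipschitz test functions. So in every case (4) gives
$$\sup_{c,x\in\mathbb R}\mathbb E_\otimes\bigl[e^{G_c(b)}\omega(G_c(b)+x-B)\bigr]\le e^{-1-\kappa^*}(e^{-\Gamma}+e^{-R})+o(1).\tag{5}$$

**Step 3: the bound.** Take an admissible $P$ and put $U=B+C-A$, so that $\mathbb EU=H(Z)-n\Delta$. We may assume $\mathbb EU\le\Gamma+\kappa^*$. By (2), $\mathbb Ee^{-U}\le1$, and hence $\mathbb E|U|\le\Gamma+\kappa^*+2$.

Put $c=(C-n\Delta)/\sqrt n$ and $G=1+\kappa^*+\Gamma+G_c(b)$. Then $G$ is a function of $(Y,Z)$. Since $\Sigma b+c=a+U/\sqrt n$ and $\alpha$ is Lipschitz, the central limit theorem gives
$$\mathbb EG=1+\kappa^*+\Gamma+\epsilon_R+o(1),$$
uniformly in $P$.

By the definition of $\omega$,
$$G-U\le e^{G}\,\omega(G-U)\,e^{-U}.$$
The factor $\omega(G-U)$ is a function of $(Y,Z)$, because either $\omega$ is constant or $A$ is constant modulo $d$. Apply (2), condition on $Z$, and use (5). This gives
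$$\mathbb E(G-U)\le1+e^{\Gamma-R}+o(1).$$
Therefore $\mathbb EU\ge\Gamma+\kappa^*+\epsilon_R-e^{\Gamma-R}-o(1)$. Let $n\to\infty$ and then $R\to\infty$. ∎

For the upper bound we need the local limit theorem and a form of Kraft's inequality.

**Fact 1** (Gnedenko [21] for $d>0$, Stone [22] for $d=0$). *Let $\ell=d$ if $d>0$, and let $\ell>0$ be arbitrary if $d=0$. Uniformly in $x$,*
$$\Pr[x-\ell<A\le x]=\frac\ell{\sqrt n}\Bigl(g_0\Bigl(\frac{x-nH_0}{\sqrt n}\Bigr)+o(1)\Bigr).$$

**Lemma 5.** *Let $(X,Y)$ have the prescribed marginals. Let $T$ be a real random variable with $|T|\le L$, such that $(X,Y,T)$ has a density $f(i,y,t)$ in $t$. Put*
$$\nu(t)=\max_y\sum_i\frac{f(i,y,t)}{p_i},\qquad\mathcal K=\int e^{-t}\nu(t)\,dt .$$
*Then for every integer $J\ge1$ and every real $t_0$,*
$$M\le\mathbb E\max\{T,t_0\}+2L/J+\ln(\mathcal K+Je^{-t_0}).$$

*Proof.* Divide $[-L,L]$ into $J$ equal intervals. Let $Z$ consist of the interval $I$ containing $T$ and a uniformly random one of $\lceil\int_I\nu\rceil$ labels. Then (1) holds.

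Give each such value of $Z$ the weight $\exp(-\max\{\sup I,t_0\})$. The weights sum to at most $\mathcal K+Je^{-t_0}$, and Gibbs' inequality gives the claim. ∎

*Proof of Lemma 4.* Fix $\ell$ as in Fact 1, and a matrix $K$ that satisfies the constraints of Definition 2 strictly. In this proof $p_i$ and $q_s(y_s)$ denote entries of the $n$-fold products.

**Step 1: a Gaussian coupling.** Let $b'$ be a centered normal vector with covariance $K$, and let $\zeta$ be an independent standard normal variable. Put
$$b^*_s=b'_s-\sqrt{V_s-K_{ss}}\;\zeta,\qquad a^*=\Sigma b'+\sqrt{V_0-\mathbf 1^{\mathsf T}K\mathbf 1}\;\zeta .$$
Then $c^*=a^*-\Sigma b^*$ is a positive multiple of $\zeta$. The vector $(a^*,b^*)$ has a density $g$, with marginals $g_0,\dots,g_m$. Let $\gamma$ be the density of $c^*$, and define
$$F(a,b)=\frac{g(a,b)}{g_0(a)\prod_{s\ge1}g_s(b_s)},\qquad u(a,b)=\ln\frac{F(a,b)\,g_0(a)}{\gamma(a-\Sigma b)} .$$
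In terms of differential entropy,
$$\mathbb Eu(a^*,b^*)=\sum_sh(b_s^*)-h(b^*\mid c^*)=\frac12\ln\frac{V_1\cdots V_m}{\det K}=:\Gamma_K .$$

**Step 2: a coupling with exact marginals.** Fix a small $\eta>0$. Implied constants below do not depend on $\eta$ or $n$, and $n$ is large in terms of $\eta$.

Choose a cube outside which $\int(1+|u|)g\le\eta$. Divide it by a grid into boxes so small that each of $F$, $e^u$, $g_0(a)$ and $\gamma(a-\Sigma b)$ varies by a factor of at most $1+\eta$ on each box. For a box $\square$, let $F_\square=(1-\eta)\inf_\square F$, and let $u_\square$ be the value of $u$ at its center. Put $D=\ell+2\max_\square|u_\square|$.

Define
$$P_1(i,y)=F_\square\,p_i\prod_sq_s(y_s)$$
if $(a,b)\in\square$ and $a$ is more than $D/\sqrt n$ away from both ends of the $a$-side of $\square$. Otherwise let $P_1(i,y)=0$.

The integral of $F$ against any $m$ of the marginal densities is 1. So, by the central limit theorem, each marginal of $P_1$ is pointwise at most $1-\eta/2$ times the prescribed one. The excluded strips have vanishing probability. Hence $P_1$ has mass $1-\eta'$, where $\eta/2\le\eta'=O(\eta)$.

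Let $P_2$ be the product of the $m+1$ missing parts of the marginals, divided by $(\eta')^{m}$. Then $P_1+P_2$ has the prescribed marginals, and $P_2(i,y)\le(\eta')^{-m}p_i\prod_sq_s(y_s)$.

**Step 3: the variable $T$.** Draw $(X,Y)$ from $P_1+P_2$, recording which part was used. Put $v=u_\square$ on the part $P_1$. On the part $P_2$ put
$$v=(m+1)\ln(1/\eta')+j,\qquad\text{where }j=\lfloor|a-\Sigma b|\rfloor .$$
Let $\xi$ be independent, with density $e^\xi/(e^\ell-1)$ on $[0,\ell)$, and set
$$T=A-B+v+\xi .$$

The part $P_1$ contributes $\Gamma_K+O(\eta)$ to $\mathbb Ev$. The part $P_2$ contributes $O(\sqrt\eta)$, by Cauchy–Schwarz, since $a$ and $b_s$ have variances $V_0$ and $V_s$. Thus
$$\mathbb ET=n\Delta+\Gamma_K+\mathbb E\xi+O(\sqrt\eta).$$

**Step 4: the Kraft integral.** Consider a piece of the coupling that is bounded by $F'p_i\prod_sq_s(y_s)$ and on which $v$ is constant. Fix $y$ and $t$. When $T=t$ we have $e^{-t}e^{-B}e^{\xi}=p_ie^{-v}$. So the piece contributes to $e^{-t}\sum_if(i,y,t)/p_i$ at most
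$$\frac{F'e^{-v}}{e^\ell-1}\Pr[x-\ell<A\le x],\qquad\text{where }x=t+B(y)-v.\tag{6}$$

For fixed $y$ and $t$, at most one box of $P_1$ contributes. Indeed, $y$ determines the $b$-sides of the box, and two contributing values of $A$ differ by at most $D$. On that box, $F_\square e^{-u_\square}g_0(a)\le(1+O(\eta))\gamma(a-\Sigma b)$. Also $a-\Sigma b=(t-n\Delta)/\sqrt n+o(1)$ at every contributing point. By (6) and Fact 1, the contribution of $P_1$ is at most
$$(1+O(\eta))\,\frac\ell{e^\ell-1}\cdot\frac1{\sqrt n}\,\gamma\Bigl(\frac{t-n\Delta}{\sqrt n}\Bigr)$$
for every $y$.

Again by (6) and Fact 1, the piece of $P_2$ with a given $j$ contributes $O(\eta e^{-j}/\sqrt n)$. It contributes only for $t$ in a set of measure at most $2(\sqrt n+\ell)$, and this set does not depend on $y$. Integrating and summing over $j$, we obtain
$$\mathcal K\le\frac\ell{e^\ell-1}+O(\eta).$$

**Step 5: conclusion.** Apply Lemma 5 with $L=O(n)$, $J=n^2$ and $t_0=n\Delta/2$. The event $T<t_0$ requires one of $A,B_1,\dots,B_m$ to deviate from its mean by order $n$. It has exponentially small probability, so $\mathbb E\max\{T,t_0\}=\mathbb ET+o(1)$.

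A direct computation gives $\mathbb E\xi+\ln\frac{\ell}{e^\ell-1}=\kappa(\ell)$. Therefore
$$\limsup(M_n-n\Delta)\le\Gamma_K+\kappa(\ell)+O(\sqrt\eta).$$
Let $\eta\to0$, then $K\to K^*$, and finally $\ell\to0$ if $d=0$. ∎

### B. Where the two constants come from: an informal description

Take $m=1$ and purify the joint state with a third system. The excess over the Araki–Lieb bound is the mutual information between the second and third systems. When this excess is bounded, (2) forces $A=B+C+O(1)$.

If $V_0\ge V_1$, an independent $C$ can supply the missing variance at no cost. If $V_0<V_1$, then $C$ must cancel part of the fluctuation of $B$. To do so it must carry $\frac12\ln(V_1/V_0)$ nats of information about $B$, which is $\Gamma$.

If $A$ is confined to a lattice, then $C$ must also carry some information about the position of $B$ modulo $d$. This costs $\kappa(d)$. The two costs arise on the scales $\sqrt n$ and 1, and they add.

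## V. Extending the Analysis to Arbitrary Pairs

In this section $m=1$, and no product structure is assumed.

### A. Comparison with the classical problem

Let $OPT$ be the minimum entropy of a classical coupling of $\mathbf p$ and $\mathbf q$. The metric of [2] is $\mathsf D=2\,OPT-H(\mathbf p)-H(\mathbf q)$. By [1],
$$0\le\mathsf D-\bigl(2H(\mathbf p\wedge\mathbf q)-H(\mathbf p)-H(\mathbf q)\bigr)\le2\ln2 .$$

Let $W$ be the minimum of $\mathbb E|A-B|$ over couplings. The profile bound of [4] is $\min\mathbb E\max\{A,B\}=(H(\mathbf p)+H(\mathbf q)+W)/2$. It is a lower bound on $OPT$, and by [4, Theorem 4.1] it is within $1/e$ nats of $OPT$. Hence
$$W\le\mathsf D\le W+2/e.\tag{7}$$

**Theorem 3.** *For all $\mathbf p$ and $\mathbf q$,*
$$\mathsf D-\tfrac32\le Q\le\mathsf D+\ln(1+\mathsf D)+1 .$$
*There are pairs with $\mathsf D\to\infty$ and $Q\ge\mathsf D+\ln\mathsf D-O(1)$.*

*Proof.* Apply Lemma 1 to an optimal state, with each marginal in turn in the role of $\mathbf p$. Adding the two instances of (2) with $f=1$ gives $\mathbb Ee^{|A-B|-C}\le2$. By Jensen's inequality,
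$$\mathbb E|A-B|\le Q+\ln2.\tag{8}$$
The lower bound follows from (7), since $\ln2+2/e<3/2$.

For the upper bound, take an optimal classical coupling $P$. Process its nonzero cells in non-increasing order of mass. Give each cell the least positive integer $Z$ not yet used in its row or column. If $(i,y)$ is the $j$th cell of its row and the $k$th of its column, then
$$Z\le j+k-1\le jk\le\frac{p_i}{P(i,y)}\cdot\frac{q_y}{P(i,y)} .$$
Thus $\mathbb E\ln Z\le\mathsf D$. If $\mathsf D=0$, then $Z$ is constant. Otherwise Gibbs' inequality with the weights $z^{-1-1/\mathsf D}$ gives $H(Z)\le\mathsf D+1+\ln(1+\mathsf D)$.

Let $v_z$ be the sum of $\sqrt{P(i,y)}\,|i,y\rangle$ over the cells with label $z$. These cells form a matching, so $\sum_z|v_z\rangle\langle v_z|$ is a joint state. Its entropy is at most $H(Z)$.

For the last claim, let $\mathbf p$ and $\mathbf q$ each consist of $L$ uniform blocks of mass $1/L$. The $j$th block has $2^{L^3j+j}$ entries in $\mathbf p$ and $2^{L^3j}$ entries in $\mathbf q$. Then $\mathbf q$ is an aggregation of $\mathbf p$, so $\mathsf D=H(\mathbf p)-H(\mathbf q)=\frac{L+1}2\ln2$.

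Take $P$ from Lemma 1 for an optimal state, and let $J$ and $J'$ be the blocks of $X$ and $Y$. Since $Q=O(L)$, inequality (8) gives $\Pr[J\ne J']=O(L^{-2})$. Summing (1) over the $j$th block of $\mathbf q$ gives
$$\Pr[J=J'=j,\ Z=z]\le2^{-j}/L .$$
Put $\chi=L2^Jr_Z$. Summing a geometric series for each $z$, we get $\Pr[J=J',\ \chi\ge t]\le2/t$. Also $\ln\chi\le O(L)$ always. Hence $\mathbb E\ln\chi\le O(1)$. But $\mathbb E\ln\chi=\ln L+\mathsf D-Q$. ∎

### B. The hardness of computing $Q$

**Theorem 4.** *Unless P = NP, no algorithm computes $Q(\mathbf p,\mathbf q)$ for rational inputs, to additive error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$. Unless P = NP, no algorithm does so in time polynomial in the input length and $\log(1/\varepsilon)$, even when $\mathbf q$ has two entries.*

*Proof.* We reduce from an orientation problem. The input is a loopless multigraph on $\{1,\dots,k\}$, with edges $e=(u_e,v_e)$ of positive integer weight $w_e$, and an integer vector $\beta$ of sum zero. The question is whether some $x\in\{\pm1\}^E$ satisfies
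$$\partial x:=\sum_ex_ew_e(\mathbf 1_{u_e}-\mathbf 1_{v_e})=\beta .$$

For $k=2$ and $\beta=0$ this is Partition. In general it contains 3-Partition, which is strongly NP-hard [24]. Indeed, given $h$ bins of capacity $c$, join each bin to each item by an edge whose weight $w$ is the size of the item. Set $\beta$ equal to $(h-2)w$ at that item and to $(2-h)c$ at each bin.

Let $R$ be the length of the instance in unary. Let $\eta=R^{-c_0}$ for a sufficiently large constant $c_0$. Below, "poly" denotes a bound $R^{O(1)}$ whose exponent does not depend on $c_0$.

**The instance.** Let $a_1,\dots,a_k$ and $t_e$ $(e\in E)$ be the first $k+|E|$ primes. Put $\mathbf a=(a_1,\dots,a_k)$ and $\hat{\mathbf a}=\mathbf a/\|\mathbf a\|_1$.

For each edge $e=(u,v)$, create $2k$ atoms whose *nominal* masses are the entries of $t_ea_v\mathbf a$ and $t_ea_u\mathbf a$. Two of them have nominal mass $t_ea_ua_v$. Change their masses by $+\eta w_e$ and $-\eta w_e$. Let $L$ be the total mass. Let $\mathbf p$ be the list of masses divided by $L$, and let $\mathbf q=\hat{\mathbf a}+\eta\beta/L$.

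**Arrangements.** An *arrangement* $\phi$ places the entries of $\mathbf p$ in distinct cells of a table with $k$ rows. Let $\mathbf q^\phi$ and $\mathbf r^\phi$ be its row and column sums. Then
$$H(\mathbf r^\phi)=H(\mathbf p)+\sum_jq^\phi_j\ln\hat a_j+\Psi(\phi),\qquad\Psi(\phi)=\sum_zr_z^\phi\,\mathrm{KL}(\phi_z\|\hat{\mathbf a}),$$
where $\phi_z$ is the normalized column $z$.

Call $\phi$ *standard* if the nominal masses in every nonempty column are proportional to $\mathbf a$. In that case each factor of proportionality is an integer, because the $a_j$ are coprime. By unique factorization it has the form $t_ea_j$. The column contains the mass $t_ea_j^2$, which occurs only for $j\in\{u_e,v_e\}$, and then only once.

So a standard arrangement consists of the $2|E|$ original columns, in some order. The only further choice is, for each edge, which perturbed atom lies in row $u_e$. These choices form a sign vector $x$, and $\mathbf q^\phi=\hat{\mathbf a}+\eta\,\partial x/L$. We need three facts.

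1. If $\phi$ is not standard, then $\Psi(\phi)\ge1/\mathrm{poly}$. This follows from the integrality of the nominal masses and Pinsker's inequality.
2. If $\phi$ is standard, then $|\Psi(\phi)-\eta^2\Psi_0|\le\eta^3\,\mathrm{poly}$, where $\Psi_0\le\mathrm{poly}$ is efficiently computable and does not depend on $x$. This is Taylor's formula: each column has a single perturbed entry, and its term of $\Psi$ vanishes with its first derivative at $\eta=0$.
3. Standard arrangements with different sign vectors satisfy $\|\mathbf r^\phi-\mathbf r^{\phi'}\|_1\ge2\eta/L$. This holds because the nominal column sums are distinct positive integers.

**The gap.** Put $Q_0=H(\mathbf p)+\sum_jq_j\ln\hat a_j+\eta^2\Psi_0$.

Suppose that $\partial x=\beta$. The corresponding arrangement has row sums $\mathbf q$. As in the proof of Theorem 1, its columns define a joint state of entropy at most $H(\mathbf r^\phi)$. Hence $Q\le Q_0+\eta^3\,\mathrm{poly}$.

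Conversely, suppose that $Q\le Q_0+\eta^{5/2}$, and take $P$ from Lemma 1 for an optimal state. The matrix $P(i,y,z)/p_i$ has row sums 1 and column sums at most 1. By Birkhoff's theorem, the table of $(Y,Z)$ is the mean of a random arrangement $\phi$. Therefore
$$Q-Q_0=\mathbb E\bigl[\Psi(\phi)-\eta^2\Psi_0\bigr]+\mathbb E\,\mathrm{KL}(\mathbf r^\phi\|\mathbf r).$$

By facts 1 and 2, $\phi$ is non-standard with probability at most $\eta^{5/2}\mathrm{poly}$, and the last term is at most $2\eta^{5/2}$. Pinsker's inequality gives $\mathbb E\|\mathbf r^\phi-\mathbf r\|_1\le2\eta^{5/4}$. By fact 3 and Markov's inequality, one sign vector $x$ has probability at least $1-\eta^{1/4}\mathrm{poly}$.

Now $\mathbf q=\mathbb E\mathbf q^\phi$ gives $\eta\|\beta-\partial x\|_1\le(\eta^{5/4}+\eta^{5/2})\,\mathrm{poly}$. Since $\beta-\partial x$ is an integer vector, it is zero.

Thus computing $Q$ within $\eta^{5/2}/4$ decides the instance. For 3-Partition, $1/\eta$ is polynomial in the input length. For Partition, $k=2$ and $\log(1/\eta)$ is polynomial. ∎

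## Appendix: A Numerical Example

Take two qubit sources with $\mathbf p=(2/3,1/3)$ and $\mathbf q=(9/10,1/10)$. Then
$$\Delta\approx0.3114,\qquad V_0=\tfrac29\ln^22\approx0.1068,\qquad V_1=\tfrac9{100}\ln^29\approx0.4345 .$$
Here $d=\ln2$, and the spectra are incommensurable because $\ln9/\ln2$ is irrational. We find $\Gamma\approx0.7018$ and $\kappa(d)\approx0.0198$.

By Theorem 2, $Q_n-n\Delta$ converges to about $0.7216$ nats. For large $n$, the best joint state therefore exceeds the Araki–Lieb bound by about $1.04$ bits.
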